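# An averaged aggregation multigrid cycle whose convergence is controlled by the symmetric part

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conservative upwind discretizations of convection-diffusion equations with divergence-free flow produce M-matrices $A$ with nonnegative row and column sums and positive definite symmetric part $S$. For such matrices, Notay bounded the eigenvalues of a two-grid aggregation method in terms of $S$. We prove a multilevel counterpart, in norm, for a modified W-cycle with Jacobi smoothing in which the inner iterates are averaged. For every aggregation hierarchy, of any depth, and odd cycle indices at least 3, the $S$-norm contraction numbers of the cycle applied to $A$ and to $S$ satisfy $\rho(A)\le\frac52\,\rho(S)/(1-\rho(S))$. For all cycle indices at least 2, we also bound $\rho(A)$ by the quality of the aggregates. On uniform grids this gives deterministic solvers that need $O(n)$ operations per digit, setup included. In two and three dimensions this holds for every divergence-free flow at bounded mesh Péclet number. In two dimensions it holds uniformly in the viscosity $\nu>0$, with a flow-dependent constant, for a class that includes all analytic divergence-free flows with no identically vanishing component.

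## 1. Introduction

This paper is about multigrid for the sparse $n\times n$ systems

$$Ax=b \tag{1.1}$$

produced by first-order upwind discretization of

$$-\nu\Delta u+\mathbf v\cdot\nabla u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega, \tag{1.2}$$

where $\operatorname{div}\mathbf v=0$. One would like a method whose cost is proportional to $n$ however small $\nu$ is, and a proof that applies to recirculating flows.

For geometric multigrid, Reusken [21] and Olshanskii and Reusken [20] proved robust multilevel convergence for model problems with constant flow. Closed streamlines are harder, because coarse grids carry more numerical viscosity than the fine grid and so correct some smooth errors poorly [2].

Several abstract theories exist for algebraic multigrid. Manteuffel and Southworth [12] prove W-cycle convergence under approximation assumptions on both transfer operators and with enough smoothing steps. Nabben and Rooch [14] extend McCormick's V-cycle bound to nonsymmetric matrices, when the coarse grid corrections are orthogonal in the chosen inner product. X. Xu [25] analyzes two-grid methods in the norm of the smoother. To our knowledge, these theories have not given multilevel bounds for (1.2) that are uniform in $\nu$ for recirculating flows.

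Plain aggregation has the advantage that its hypotheses can be checked on the matrix. For symmetric M-matrices with nonnegative row sums, Napov and Notay [15, 16] obtain a multilevel guarantee by controlling the quality of each aggregate. Building on [17], Notay [18] showed that if a nonsymmetric M-matrix has nonnegative row and column sums, the quality may be measured on the symmetric part $S=\frac12(A+A^T)$. His theorem concerns the eigenvalues of a two-grid scheme, and he leaves nonnormality and recursion to numerical experiments. He later treated nonnormality, still with two grids, through the field of values [19]. Recursion is the more serious obstacle. The coarse grid correction is an oblique projection, and the matrix inequalities that account for inexact coarse solves in the symmetric case are unavailable.

We remove this obstacle by a small change to the W-cycle. Each coarse solve returns two vectors: the mean of its iterates, and a slightly adjusted last iterate. The smoother sees the first, and the update uses the second. The results are as follows.

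1. For the matrices of [18] and any aggregation hierarchy, the $S$-norm of the iteration matrix is bounded in terms of an additive multilevel preconditioner for $S$ (Theorem 3.4). The skew-symmetric part does not enter the bound.
2. For odd cycle indices, the same additive preconditioner also bounds from below the contraction number of the cycle applied to $S$. This gives the comparison stated in the abstract (Theorem 3.5).
3. With the aggregation algorithm of [18], convergence is independent of the number of levels, provided the inner cycle index exceeds the quality threshold and the outer index is a large enough constant (Corollary 3.7).
4. For conservative upwinding on uniform grids, the total cost is $O(n)$ per digit at bounded mesh Péclet number (Theorem 5.1). In two dimensions this holds for all $\nu>0$ if the flow is piecewise smooth and nondegenerate in the sense of section 5.2 (Theorem 5.2). Closed streamlines and stagnation points are allowed.

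Several ingredients come from elsewhere. Additive multilevel preconditioners and their analysis by stable decompositions are classical [1, 24]. The $S$-norm is the one used for Eulerian graph Laplacians in [5]. The inequality that we pass from level to level is a limiting case of the relative error test of Solodov and Svaiter [22], whose use with averaged iterates is studied in [13]. Inner loops that return both a mean and a last iterate occur in the sliding methods of Lan and Ouyang [9, 10]. The new point is that one such inequality passes through a multigrid level without loss, so that no constant accumulates with the depth.

Section 2 describes the discretization, and section 3 contains the multilevel theory. Aggregates are constructed in section 4, operations are counted in section 5, and section 6 concludes.

## 2. Discretization

Let $\Omega=(0,1)^d$, $d\in\{2,3\}$, be divided into $n=N^d$ cells of side $h=1/N$, where $N=2^J$ and $J\ge1$. For a face $e$ of cell $i$, let $v_{i,e}$ be the mean over $e$ of the outward normal component of $\mathbf v$. Since the flow has zero divergence, $\sum_e v_{i,e}=0$.

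Put $\varepsilon=\nu/h>0$. Let $\varepsilon_e=\varepsilon$ on interior faces and $\varepsilon_e=2\varepsilon$ on boundary faces. Up to scaling, the conservative five-point or seven-point upwind scheme is

$$(Au)_i=\sum_{e\subset\partial i}(\varepsilon_e+v_{i,e}^-)(u_i-u_{j(e)}). \tag{2.1}$$

Here $v^\pm=\max(\pm v,0)$, $j(e)$ is the cell across $e$, and $u_{j(e)}=0$ on boundary faces.

The offdiagonal entries are nonpositive and the row sums are nonnegative. Because $\sum_e v^-_{i,e}=\sum_e v^+_{i,e}$, the $i$th column sum equals the sum of $\varepsilon_e+v_{i,e}^+$ over the boundary faces of cell $i$, and is nonnegative too. The same identity gives

$$u^TSu=\sum_e s_e[u]_e^2,\qquad s_e=\varepsilon_e+\tfrac12|v_{i,e}|, \tag{2.2}$$

where $[u]_e$ is the jump across $e$. In particular, $S$ is positive definite.

The scheme in [18] samples the flow at grid points instead of faces, and its column sums can be slightly negative. Section 3 covers it when they are nonnegative, as assumed in the theory of [18]. Sections 4 and 5 are about (2.1).

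## 3. Multilevel analysis

### 3.1. General setting

For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. We write $\|u\|_X^2=u^TXu$, and use the same symbol for the induced matrix norm.

Let $A$ be a real matrix with positive definite symmetric part $S$. Let $L\ge1$, $n_0=n$, and let $P_\ell\in\mathbb R^{n_\ell\times n_{\ell+1}}$, $0\le\ell<L$, have full column rank. Set

$$A_0=A,\qquad A_{\ell+1}=P_\ell^TA_\ell P_\ell,\qquad Q_\ell=P_0\cdots P_{\ell-1},\qquad E_\ell=P_\ell\cdots P_{L-1},$$

with empty products equal to the identity. The symmetric part $S_\ell=Q_\ell^TSQ_\ell$ of $A_\ell$ is positive definite, so $A_\ell$ is nonsingular.

The smoothers $M_\ell$ are symmetric positive definite. Throughout section 3 we assume that

$$A_\ell^TM_\ell^{-1}A_\ell\le 2S_\ell,\qquad 0\le\ell<L, \tag{3.1}$$

which is equivalent to $\|I-M_\ell^{-1}A_\ell\|_{M_\ell}\le1$. The cycle indices $\gamma_0,\dots,\gamma_{L-1}$ are integers at least 2.

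**Algorithm 3.1 (averaged cycle).** $(x,z)=\mathrm{CYCLE}_\ell(b)$.

1. If $\ell=L$, return $x=A_L^{-1}b$ and $z=0$.
2. Set $u_0=0$. For $k=0,\dots,\gamma_\ell-1$, compute
$$\begin{aligned}
(\xi_k,\zeta_k)&=\mathrm{CYCLE}_{\ell+1}\big(P_\ell^T(b-A_\ell u_k)\big),\\
x_k&=u_k+P_\ell\xi_k,\qquad r_k=b-A_\ell x_k,\\
u_{k+1}&=u_k+P_\ell\zeta_k+M_\ell^{-1}r_k .
\end{aligned}$$
3. Let $x$ and $r$ be the arithmetic means of the $x_k$ and the $r_k$. Return $x$ and $z=u_{\gamma_\ell}-M_\ell^{-1}r$.

If every call returned its last iterate in both positions, this would be the usual cycle with one postsmoothing step. The change needs no additional products with $A_\ell$. During one call on level 0, the loop on level $\ell$ is executed

$$\Gamma_\ell=\gamma_0\gamma_1\cdots\gamma_\ell$$

times, and there are $\Gamma_{L-1}$ coarsest solves.

On level 0 the map $b\mapsto x$ is linear. We write it as $x=Bb$ and define

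$$\rho(A)=\|I-BA\|_S .$$

System (1.1) is solved by applying the cycle repeatedly to the current residual. We write $\rho(S)$ for the contraction number of the cycle applied to $S$, with the same $P_\ell$, $M_\ell$, and $\gamma_\ell$.

The analysis uses symmetric matrices that the algorithm never forms:

$$C_L=0,\qquad F_\ell=M_\ell^{-1}+P_\ell C_{\ell+1}P_\ell^T,\qquad C_\ell=\gamma_\ell F_\ell-M_\ell^{-1}. \tag{3.2}$$

For $\ell<L$, both $F_\ell$ and $C_\ell$ are positive definite. Unrolling the recursion gives

$$C_0=\sum_{\ell<L}w_\ell\,Q_\ell M_\ell^{-1}Q_\ell^T,\qquad w_\ell=(1-\gamma_\ell^{-1})\Gamma_\ell\ge\tfrac12\Gamma_\ell . \tag{3.3}$$

Thus $C_0$ is an additive multilevel preconditioner in which each level is weighted by roughly its number of visits. Let $K\ge0$ be the smallest constant such that

$$r^TS^{-1}r\le K\,r^TC_0r\qquad\text{whenever } Q_L^Tr=0 . \tag{3.4}$$

For given prolongations, smoothers, and cycle indices, $K$ depends on $A$ only through $S$.

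### 3.2. Previous results

Let $\mathcal M$ be the class of matrices with nonpositive offdiagonal entries, nonnegative row and column sums, and positive definite symmetric part. An *aggregation prolongation* has as its columns the indicator vectors of disjoint nonempty sets. These sets need not cover all unknowns.

**Lemma 3.1** ([18, Lemma 3.1]; see also [7]). *Let $A\in\mathcal M$, $D=\operatorname{diag}(A)$, and let $P$ be an aggregation prolongation. Then $P^TAP\in\mathcal M$ and $\|I-D^{-1/2}AD^{-1/2}\|_2\le1$.*

The norm inequality is equivalent to $A^TD^{-1}A\le2S$. Hence, **for $A\in\mathcal M$ and any aggregation hierarchy, (3.1) holds with $M_\ell=D_\ell=\operatorname{diag}(A_\ell)$.** We always use this Jacobi smoother for such hierarchies. Note that $D_\ell$ is also the diagonal of $S_\ell$.

**Lemma 3.2** ([18, proof of Theorem 3.4], based on [15]). *In the setting of Lemma 3.1, suppose that the aggregates satisfy conditions (3.13) and (3.14) of [18] with $\omega=1/2$ and threshold $\kappa$, as do those produced by Algorithms 4.1–4.3 of that paper. Then $\pi=P(P^TDP)^{-1}P^TD$ satisfies*

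$$\|(I-\pi)u\|_D^2\le\tfrac\kappa2\|u\|_S^2\qquad\text{for all }u. \tag{3.5}$$

### 3.3. Analysis

The following lemma gives the property that each level hands to the next finer one.

**Lemma 3.3.** *Let $(x,z)=\mathrm{CYCLE}_\ell(b)$ and $r=b-A_\ell x$. Then*

1. $E_\ell^Tr=0$;
2. $z=C_\ell r$;
3. $r^TC_\ell r\le2x^Tr$.

*Statements 2 and 3 remain true if the call on level $L$ returns $z=0$ and any $x$ with $x^T(b-A_Lx)\ge0$.*

*Proof.* All claims are immediate for $\ell=L$. Assume them on level $\ell+1$, and omit the index $\ell$. The residual of the $k$th coarse call is

$$P^T(b-Au_k)-A_{\ell+1}\xi_k=P^Tr_k .$$

Statement 1 for that call gives $E^Tr_k=0$. Since $r$ is the mean of the $r_k$, we get $E^Tr=0$. Statements 2 and 3 for the same call give

$$P\zeta_k=(F-M^{-1})r_k,\qquad 2\,(P\xi_k)^Tr_k\ge r_k^T(F-M^{-1})r_k . \tag{3.6}$$

Put $q_k=r_0+\dots+r_{k-1}$, so that $q_0=0$ and $q_\gamma=\gamma r$. The first relation in (3.6) shows that $u_{k+1}=u_k+Fr_k$, hence $u_k=Fq_k$. Therefore $z=\gamma Fr-M^{-1}r=Cr$.

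By the second relation in (3.6),

$$2x_k^Tr_k+r_k^TM^{-1}r_k\ \ge\ 2q_k^TFr_k+r_k^TFr_k\ =\ q_{k+1}^TFq_{k+1}-q_k^TFq_k .$$

Summation over $k$ gives

$$\sum_k\big(2x_k^Tr_k+r_k^TM^{-1}r_k\big)\ge\gamma^2\,r^TFr . \tag{3.7}$$

Write $x_k=x+y_k$. Then $r_k=r-Ay_k$ and $\sum_ky_k=0$, so the left side of (3.7) equals

$$\gamma\big(2x^Tr+r^TM^{-1}r\big)-\sum_ky_k^T\big(2S-A^TM^{-1}A\big)y_k .$$

The last sum is nonnegative by (3.1). Hence $2x^Tr\ge r^T(\gamma F-M^{-1})r=r^TCr$. The proofs of statements 2 and 3 did not use statement 1, which gives the final assertion. ∎

For $\ell<L$, statement 3 can be written as $\|C_\ell r-x\|_{C_\ell^{-1}}\le\|x\|_{C_\ell^{-1}}$. This is the test of [22], with tolerance 1, for the regularized equation $(A_\ell+C_\ell^{-1})x=b$.

**Theorem 3.4.** *In the setting of section 3.1, and in particular for every $A\in\mathcal M$ and every aggregation hierarchy,*

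$$\rho(A)\le\min\Big(\sqrt{K/2},\ 2K\Big),\qquad \|I-AB\|_{S^{-1}}\le2K. \tag{3.8}$$

*Proof.* Let $x_*=A^{-1}b$, $x=Bb$, $e=x_*-x$, $r=Ae$, and $\eta=\|r\|_{C_0}$. By Lemma 3.3(1) and (3.4), $\|r\|_{S^{-1}}\le\sqrt K\,\eta$. Since $e^Tr=\|e\|_S^2$, Lemma 3.3(3) gives

$$\eta^2+2\|e\|_S^2\ \le\ 2x_*^Tr\ \le\ 2\sqrt K\,\|x_*\|_S\,\eta . \tag{3.9}$$

The right side is at most $K\|x_*\|_S^2+\eta^2$, so $\|e\|_S^2\le\frac K2\|x_*\|_S^2$.

Inequality (3.9) also gives $\eta\le2\sqrt K\|x_*\|_S$. Every vector $u$ satisfies $\|u\|_S\le\|Au\|_{S^{-1}}$, because $\|u\|_S^2=u^TAu$. Therefore

$$\|e\|_S\le\|r\|_{S^{-1}}\le2K\|x_*\|_S\le2K\|b\|_{S^{-1}},$$

which proves the other two bounds. ∎

Every weight $w_\ell$ grows linearly with $\gamma_0$. So on any fixed hierarchy the averaged iterates converge as $\gamma_0\to\infty$, even if all other indices equal 2. No accuracy is required of the coarse solves.

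The next theorem shows that a small $K$ is also necessary for fast convergence on the symmetric part.

**Theorem 3.5.** *In the setting of Theorem 3.4, suppose that all $\gamma_\ell$ are odd. Then $4K/(4K+5)\le\rho(S)<1$. Consequently,*

$$\rho(A)\le\frac52\,\frac{\rho(S)}{1-\rho(S)},\qquad \rho(A)^2\le\frac58\,\frac{\rho(S)}{1-\rho(S)} . \tag{3.10}$$

*Proof.* By (3.1),

$$\|u\|_{S_\ell}^2=u^TA_\ell u\le\|u\|_{M_\ell}\|A_\ell u\|_{M_\ell^{-1}}\le\sqrt2\,\|u\|_{M_\ell}\|u\|_{S_\ell}.$$

Hence $S_\ell\le2M_\ell$, and (3.1) also holds with $S_\ell$ in place of $A_\ell$.

Apply the cycle to $S$, but fix $t>0$ and let the coarsest call return $x=(S_L+t^{-1}I)^{-1}b$ and $z=0$. On that level $x=tr$, so Lemma 3.3(2) and (3) still hold. We claim that on every level there is a symmetric matrix $Y_\ell$ such that $x=Y_\ell r$ for all $b$, and

$$\tfrac12C_\ell\ \le\ Y_\ell\ \le\ \tfrac54C_\ell+tE_\ell E_\ell^T . \tag{3.11}$$

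This holds with $Y_L=tI$. Assume it on level $\ell+1$, omit the index $\ell$, and put

$$x_*=S^{-1}b,\qquad W=S^{-1}+PY_{\ell+1}P^T .$$

We have $W\ge\frac12M^{-1}+\frac12PC_{\ell+1}P^T=\frac12F$. So the symmetric matrix $T=F^{1/2}W^{-1}F^{1/2}$ has its spectrum in $(0,2]$.

From $\xi_k=Y_{\ell+1}P^Tr_k$ and $x_*-x_k=S^{-1}r_k$ we get $x_*-u_k=Wr_k$. Since $u_{k+1}=u_k+Fr_k$, it follows that $x_*-u_k=(I-FW^{-1})^kx_*$. Hence

$$\gamma Fr=u_\gamma=F^{1/2}\big(I-(I-T)^\gamma\big)F^{-1/2}x_* .$$

As $\gamma$ is odd, the matrix on the right is invertible. In particular, $r$ ranges over all vectors as $b$ does. Solving for $x_*$ and using $x=x_*-Wr+PY_{\ell+1}P^Tr$, we find $x=Yr$ with

$$Y=PY_{\ell+1}P^T+F^{1/2}\varphi(T)F^{1/2},\qquad \varphi(\tau)=\frac{\gamma}{1-(1-\tau)^\gamma}-\frac1\tau .$$

This matrix is symmetric, and Lemma 3.3(3) gives $Y\ge\frac12C$.

For $0<\tau\le1$, the inequality $(1-\tau)^{\gamma-1}\le(1+(\gamma-1)\tau)^{-1}$ gives $\varphi(\tau)\le\gamma-1$. For $1\le\tau\le2$, we have $(1-\tau)^\gamma\le0$ and so $\varphi(\tau)\le\gamma-\frac12$. Since $\gamma\ge3$, in both cases $\varphi\le\frac54(\gamma-1)$. Therefore

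$$Y\le\tfrac54(F-M^{-1})+tEE^T+\tfrac54(\gamma-1)F=\tfrac54C+tEE^T,$$

and the claim is proved.

On level 0, the error $e=S^{-1}r$ satisfies $x_*=(I+Y_0S)e$. The matrix $Y_0S$ is self-adjoint in the $S$ inner product, so the contraction number of the modified cycle is $1/(1+\lambda_t)$, where

$$\lambda_t=\min_{r\ne0}\frac{r^TY_0r}{r^TS^{-1}r}.$$

By (3.11), $\lambda_t\ge\frac12\lambda_{\min}(C_0S)>0$. If $K>0$, choosing an extremal vector of (3.4) also gives $\lambda_t\le5/(4K)$. Both bounds are independent of $t$. As $t\to\infty$ the modified cycle tends to Algorithm 3.1, so $4K/(4K+5)\le\rho(S)<1$; the lower bound is trivial if $K=0$. Thus $K\le\frac54\rho(S)/(1-\rho(S))$, and (3.10) follows from (3.8). ∎

It remains to bound $K$, which is a question about a symmetric matrix. We use the standard argument [24].

**Lemma 3.6.** *Suppose that every $u\in\mathbb R^n$ can be written as $u=\sum_{\ell\le L}Q_\ell y_\ell$ with $\|y_\ell\|_{M_\ell}^2\le\mu_\ell\|u\|_S^2$ for $\ell<L$. Then $K\le\sum_{\ell<L}\mu_\ell/w_\ell$.*

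*Proof.* If $Q_L^Tr=0$, then (3.3) and the Cauchy–Schwarz inequality give

$$u^Tr=\sum_{\ell<L}y_\ell^TQ_\ell^Tr\le\Big(\sum_{\ell<L}\mu_\ell/w_\ell\Big)^{1/2}\|u\|_S\,\|r\|_{C_0}.$$

Take $u=S^{-1}r$. ∎

**Corollary 3.7.** *Let $A\in\mathcal M$, and consider an aggregation hierarchy whose projections $\pi_\ell$ satisfy (3.5) on every level with the same $\kappa\ge1$. Then $\sigma=\max_\ell\|\pi_\ell\|_{S_\ell}^2$ is at most $\kappa$. If $\gamma_1=\dots=\gamma_{L-1}=\gamma>\sigma$, then for every $L$,*

$$\rho(A)^2\le\frac{\kappa}{4(\gamma_0-1)}\cdot\frac{\gamma+\sigma}{\gamma-\sigma}. \tag{3.12}$$

*Proof.* From $S_\ell\le2D_\ell$ and (3.5) we get $\|I-\pi_\ell\|_{S_\ell}^2\le\kappa$. In an inner product norm, a projection other than $0$ and $I$ has the same norm as its complement [23]. Hence $\sigma\le\kappa$.

Given $u$, define $u^{(0)}=u$ and $P_\ell u^{(\ell+1)}=\pi_\ell u^{(\ell)}$. Then $\|u^{(\ell)}\|_{S_\ell}^2\le\sigma^\ell\|u\|_S^2$. Lemma 3.6 applies with $y_\ell=(I-\pi_\ell)u^{(\ell)}$ for $\ell<L$, $y_L=u^{(L)}$, and $\mu_\ell=\kappa\sigma^\ell/2$. Since $w_0=\gamma_0-1$ and $w_\ell\ge\frac12(\gamma_0-1)\gamma^\ell$,

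$$K\le\frac{\kappa}{2(\gamma_0-1)}\Big(1+2\sum_{\ell\ge1}(\sigma/\gamma)^\ell\Big)=\frac{\kappa}{2(\gamma_0-1)}\cdot\frac{\gamma+\sigma}{\gamma-\sigma}.$$

Now apply Theorem 3.4. ∎

As in [16], this guarantees convergence but says nothing about the coarsening ratio. With the threshold $\kappa=10$ used in [18], the sufficient condition $\gamma>\kappa$ would be expensive. We obtain better bounds by measuring each aggregate against the finest level.

Suppose that the aggregates cover all unknowns on every level, and identify each unknown of level $\ell$ with the set of fine unknowns that it represents. For such a set $G'$, let $d_{G'}=\mathbf 1_{G'}^TS\mathbf 1_{G'}$ be its entry in $D_\ell$, and let $\bar u_{G'}$ be the arithmetic mean of $u$ over $G'$. For a set $G$ of level $\ell+1$, let $\mu(G)\in[0,\infty]$ be the smallest constant such that, for all $u$,

$$\sum_{G'\subset G}d_{G'}(\bar u_{G'}-\bar u_G)^2\le\mu(G)\sum_{i,j\in G,\ i<j}|S_{ij}|(u_i-u_j)^2 . \tag{3.13}$$

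The sum on the left is over the sets of level $\ell$ contained in $G$, which we call its children.

**Corollary 3.8.** *Let $A\in\mathcal M$. If $\mu(G)\le\mu_\ell$ for every set $G$ of level $\ell+1$ and every $\ell<L$, then*

$$\rho(A)^2\le\frac12\sum_{\ell<L}\frac{\mu_\ell}{w_\ell}\le\sum_{\ell<L}\frac{\mu_\ell}{\Gamma_\ell}. \tag{3.14}$$

*Proof.* Let $y_\ell$ have the entries $\bar u_{G'}-\bar u_G$, and let $y_L$ consist of the means over the sets of level $L$. The sum $\sum Q_\ell y_\ell$ telescopes to $u$. Because $S$ has nonpositive offdiagonal entries and nonnegative row sums, the sums on the right of (3.13), added over the sets of one level, total at most $\|u\|_S^2$. Apply Lemma 3.6 and Theorem 3.4. ∎

## 4. Aggregation algorithm

We return to the scheme (2.1). By (2.2), $d_{G'}$ is the sum of the weights $s_e$ over the boundary of $G'$.

**Lemma 4.1.** *Let $G$ be a rectangular block of $X_1\times\dots\times X_d$ cells. Suppose that its interior faces normal to direction $k$ have weights at least $a_k>0$. If $G$ has a single child, then $\mu(G)=0$. Otherwise,*

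$$\mu(G)\le\max_{G'\subset G}\frac{d_{G'}}{|G'|}\cdot\max_{k:\,X_k\ge2}\frac{X_k^2}{8a_k}.$$

*Proof.* The first claim is clear. For the second, note that

$$\sum_{G'}|G'|(\bar u_{G'}-\bar u_G)^2\le\sum_{i\in G}(u_i-\bar u_G)^2 .$$

The graph Laplacian of $G$ with weights $a_k$ is a Kronecker sum of path Laplacians. Its smallest positive eigenvalue is the minimum of $4a_k\sin^2(\pi/(2X_k))$ over the directions with $X_k\ge2$. Each of these numbers is at least $8a_k/X_k^2$. ∎

Cubic aggregates suffice when all weights are comparable. For small $\nu$, however, the weights become strongly anisotropic near the zeros of either component of $\mathbf v$, and a recirculating flow has such zeros. The following two-dimensional algorithm adapts the aggregates to the weights.

A *box of size $H$* is a square of $H\times H$ cells in the dyadic subdivision of $\Omega$. Its faces are all the faces of its cells, including those on its boundary. A box is *regular* if, for each of the two directions, the weights of its faces normal to that direction differ by a factor of at most 2.

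**Algorithm 4.1 (aggregation by tiles).**

1. Set $L=\lceil2J/3\rceil$, and divide $\Omega$ into boxes of size $2^L$.
2. Split boxes into four until each is regular or is a single cell. Call the resulting boxes *tiles*.
3. A tile consisting of one cell is an aggregate on every level.
4. In a tile of size $H\ge2$, let $a_1$ and $a_2$ be the smallest weights of faces normal to the two directions. Number the directions so that $a_1\ge a_2$, and let $R$ be the power of 2 with $R\le a_1/a_2<2R$. On level $\ell$, divide the tile into rectangles with
$$X_\ell=\min(2^\ell,H)\ \text{ cells in direction 1},\qquad X'_\ell=\max(1,X_\ell/R)\ \text{ cells in direction 2}.$$

These partitions are nested, and level 0 consists of single cells.

**Lemma 4.2.** *For every divergence-free flow and every $\nu>0$, the sets $G$ of level $\ell+1$ produced by Algorithm 4.1 satisfy $\mu(G)\le8\cdot2^\ell$.*

*Proof.* If the tile containing $G$ has size at most $2^\ell$, then $G$ has one child. Otherwise put $X=2^\ell$ and $X'=X'_\ell$. Since $a_2X\le a_1X/R\le a_1X'$, regularity gives

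$$\frac{d_{G'}}{|G'|}\le\frac{4a_1X'+4a_2X}{XX'}\le\frac{8a_1}{X}$$

for every child $G'$.

In the second factor of Lemma 4.1, direction 1 contributes $X^2/(2a_1)$. Direction 2 contributes only if $X'_{\ell+1}=2X/R\ge2$, and its contribution is then $X^2/(2R^2a_2)\le X^2/a_1$. The product of the two factors is at most $8X$. ∎

## 5. Complexity results

We count operations in exact arithmetic. A cycle with $\rho(A)\le1/2$ reduces the $S$-norm of the error by a factor $\delta$ in $\lceil\log_2(1/\delta)\rceil$ applications.

### 5.1. Bounded mesh Péclet number

Let $V=\max|v_{i,e}|$ and

$$\chi=\frac{\max_es_e}{\min_es_e}\le2+\frac{Vh}{2\nu}.$$

**Theorem 5.1.** *Let $d\in\{2,3\}$, and let $A$ be given by (2.1) for any divergence-free flow. On level $\ell\le L=J$ use cubes of side $2^\ell$ cells, and take $\gamma_\ell=3$ for $\ell\ge1$. Then*

$$\rho(A)^2\le\frac{2d\chi}{\gamma_0-1}.$$

*The setup costs $O(n)$ operations and one cycle costs $O(\gamma_0n)$, with absolute constants. In particular, the error is halved in $O(\chi n)$ operations.*

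*Proof.* A cube of side $H=2^\ell$ has $d_{G'}/|G'|\le2d\max_e s_e/H$. Lemma 4.1 therefore allows $\mu_\ell=d\chi2^\ell$. We have $w_0=\gamma_0-1$ and $w_\ell=2\gamma_03^{\ell-1}$ for $\ell\ge1$, so (3.14) gives

$$\rho(A)^2\le\frac{d\chi}2\Big(\frac1{\gamma_0-1}+\frac3{\gamma_0}\Big)\le\frac{2d\chi}{\gamma_0-1}.$$

Each $A_\ell$ has at most $2d+1$ nonzeros per row. The cost bounds follow from $n_\ell=2^{-d\ell}n$ and $\sum_\ell\Gamma_\ell n_\ell\le4\gamma_0n$. ∎

### 5.2. Arbitrary viscosity in two dimensions

We call a flow *piecewise smooth* if $\overline\Omega$ is divided into finitely many closed dyadic squares, called *patches*, such that $\mathbf v$ is $C^\infty$ up to the boundary and divergence-free on each patch, and its normal component is continuous across the interfaces.

Such a flow $\mathbf v=(v_1,v_2)$ is *nondegenerate* if there are $c_0,\alpha>0$ such that, on each patch, either $\mathbf v\equiv0$ or

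$$\operatorname{area}\{|v_k|\le\delta\}\le c_0\,\delta^\alpha\qquad\text{for all }\delta>0,\ k=1,2. \tag{5.1}$$

Condition (5.1) holds if neither component vanishes to infinite order at any point of the patch. Indeed, near each point, either the component or one of its directional derivatives of some order is bounded away from zero. The one-dimensional sublevel set estimate [3], Fubini's theorem, and compactness then give (5.1).

In particular, (5.1) holds for components that are analytic near the patch and not identically zero. The three two-dimensional test flows of [18] are therefore nondegenerate.

**Theorem 5.2.** *Let $d=2$, let $\mathbf v$ be piecewise smooth, and let $A$ be given by (2.1). Use Algorithm 4.1, and factor $A_L$ by nested dissection.*

1. *Suppose that $\mathbf v$ is nondegenerate. Take $\gamma_0=480$. For $\ell\ge1$, take $\gamma_\ell=3$ if $\ell$ is a perfect square and $\gamma_\ell=2$ otherwise. Then $\rho(A)\le1/2$ for all $h$ and all $\nu>0$. The setup and one cycle cost $O(n)$ operations, with a constant that depends only on $\mathbf v$.*
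2. *Suppose instead that $\nu\ge h^p$ for a fixed $p>0$. Take $\gamma_0=32L$ and $\gamma_\ell=2$ for $\ell\ge1$. Then $\rho(A)\le1/2$. The setup costs $O(n)$ operations and one cycle costs $O(n\log^2n)$, with constants that depend only on $\mathbf v$ and $p$.*

The hypotheses on the flow are needed only to count the aggregates. Below, $C$ and $c$ denote positive constants that may depend on $\mathbf v$ and, in case 2, on $p$, but not on $h$, $\nu$, or $\ell$.

**Lemma 5.3.** *In both cases of Theorem 5.2,*

$$n_\ell\le2^{-\ell}n+C\ell N^{5/4},\qquad 0\le\ell\le L. \tag{5.2}$$

*In case 1, with $\beta=\frac12\min(\alpha,1)$, we also have*

$$n_\ell\le C\,2^{-(1+\beta)\ell}n+C\ell N^{5/4}. \tag{5.3}$$

*Proof.* We may assume that $N$ exceeds a constant, since $n_\ell\le n$.

*Step 1: a lower bound on each cell.* There is an integer $q\ge1$ such that

$$\varepsilon+\max_{\text{cell}}|v_k|\ge c\,h^q,\qquad k=1,2, \tag{5.4}$$

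for every cell in a patch where $\mathbf v\not\equiv0$. In case 2 this follows from $\varepsilon\ge h^p$. In case 1, (5.1) gives $h^2\le c_0(\max_{\text{cell}}|v_k|)^\alpha$.

*Step 2: there are at most $CN^{5/4}/H$ irregular boxes of size $H\le2^L$.* Divide $\Omega$ into dyadic squares of side $t$, where $N^{-1/4}\le t<2N^{-1/4}$. For large $N$, each square lies in one patch. Each box of size $H$ lies in one square, because $Hh\le2N^{-1/3}$.

Fix $k$. On each square, approximate $v_k$ by a Taylor polynomial $g$ of degree $4q$. For large $N$, the error $\delta$ satisfies $\delta\le Ct^{4q+1}\le ch^q/9$, with $c$ as in (5.4). Write $\operatorname{osc}$ for maximum minus minimum. By Lemma A.1 in the appendix, all but $CtN/H$ boxes $U$ in the square satisfy

$$\operatorname{osc}_Ug\le\tfrac14\max_U|g|. \tag{5.5}$$

There are $t^{-2}$ squares and two components, so there are at most $CN^{5/4}/H$ exceptional boxes. We also set aside the at most $4N/H$ boxes that touch $\partial\Omega$.

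Every remaining box $U$ is regular. This is clear if $\mathbf v\equiv0$ on its patch. Otherwise put $m=\max_U|v_k|$. By (5.4), $\delta\le(\varepsilon+m)/9$, so (5.5) gives

$$\operatorname{osc}_Uv_k\le\tfrac14(m+\delta)+2\delta\le\tfrac12m+\tfrac14\varepsilon .$$

The mean of $v_k$ over a face is one of its values in $U$. Hence the faces normal to direction $k$ satisfy

$$\tfrac78\varepsilon+\tfrac14m\le s_e\le\varepsilon+\tfrac12m ,$$

and their weights differ by a factor of at most 2.

*Step 3: proof of (5.2).* A tile of size $H<2^\ell$ results from splitting an irregular box of size $2H$. By Step 2 there are at most $CN^{5/4}/H$ such tiles, and each contains at most $H$ aggregates of level $\ell$. Summing over the $\ell$ possible sizes gives $C\ell N^{5/4}$. In all other tiles, each aggregate of level $\ell$ has at least $2^\ell$ cells.

*Step 4: proof of (5.3).* We may take $\ell\ge2$. Consider a tile of size at least $2^\ell$. If $a_1/a_2\le2^{\ell/2}$, its aggregates have at least $2^{3\ell/2}$ cells. Such tiles contribute at most $2^{-3\ell/2}n$ aggregates.

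Suppose that $a_1/a_2>2^{\ell/2}$. Then $\mathbf v\not\equiv0$ on the patch, since otherwise $a_1=a_2=\varepsilon$. The tile has interior faces in both directions, so

$$a_1\le\varepsilon+V/2\le a_2+V/2\le a_1/2+V/2 .$$

Thus $a_1\le V$ and $a_2\le2^{-\ell/2}V$. By regularity, the flow component in direction 2 has a mean of modulus at most $4a_2$ on each face normal to that direction. This component is Lipschitz on the patch, and $h\le2^{-\ell}$. It is therefore bounded by $C2^{-\ell/2}$ on the whole tile. By (5.1), such tiles have total area at most $C2^{-\alpha\ell/2}$. They contribute at most $C2^{-\alpha\ell/2}2^{-\ell}n$ aggregates. ∎

*Proof of Theorem 5.2.* In case 1, $\Gamma_\ell=480\cdot2^\ell(3/2)^{\lfloor\sqrt\ell\rfloor}$. Lemma 4.2 and (3.14) give

$$\rho(A)^2\le\frac8{480}\sum_{j\ge0}(2j+1)\Big(\frac23\Big)^j=\frac{8\cdot15}{480}=\frac14 .$$

In case 2, $\Gamma_\ell=32L\,2^\ell$, and so $\rho(A)^2\le8L/(32L)=1/4$.

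The aggregates are connected, so the graph of $A_\ell$ is a contraction of the grid graph and is planar. Hence $A_\ell$ has at most $7n_\ell$ nonzeros. Since $S_L$ is positive definite, every symmetric permutation of $A_L$ has an LU factorization without pivoting. For planar graphs, generalized nested dissection [11] computes an ordering and the factors in $O(n_L^{3/2})$ operations, and the factors have $O(n_L\log n)$ nonzeros.

We have $N^{2/3}\le2^L\le2N^{2/3}$. By (5.2), $n_L=O(N^{4/3})$, so the factorization costs $O(N^2)=O(n)$. The extreme weights of all boxes are found in $O(n)$ operations by one pass from small boxes to large ones. Forming the aggregates and coarse matrices costs $O(\sum_\ell n_\ell)=O(n)$. This proves the bounds on the setup.

One cycle costs

$$O\Big(\sum_{\ell<L}\Gamma_\ell n_\ell+\Gamma_{L-1}n_L\log n\Big).$$

In both cases, the terms $C\ell N^{5/4}$ of Lemma 5.3 contribute $N^{2/3+5/4+o(1)}=o(n)$. In case 1, the remaining terms contribute at most

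$$Cn\Big(\sum_{\ell\ge0}2^{-\beta\ell}(3/2)^{\sqrt\ell}+2^{-\beta L}(3/2)^{\sqrt L}\log n\Big)=O(n),$$

because $\log n=O(L)$. In case 2 they contribute $O(nL^2+nL\log n)=O(n\log^2n)$. ∎

### 5.3. Comparison with other methods

Nested dissection applied directly to the two-dimensional problem needs $O(n^{3/2})$ operations for the factorization and $O(n\log n)$ per solve [11].

A matrix in $\mathcal M$ becomes an Eulerian graph Laplacian when one node is added for the boundary. The solvers of [4, 6] for such Laplacians are randomized and take nearly linear time, with polylogarithmic factors. The deterministic solver of [8] takes time $m^{1+o(1)}$ for $m$ polynomially bounded nonzeros. Those cost bounds hold on arbitrary graphs, whereas ours need a grid. For the problems of Theorem 5.1 with bounded $\chi$ and of Theorem 5.2(1), the averaged cycle is deterministic and has no logarithmic factor in $n$.

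## 6. Conclusions

For M-matrices with nonnegative row and column sums and positive definite symmetric part, aggregates may be chosen from the symmetric part alone on any number of levels, provided the inner iterates are averaged. The bounds are in norm, so they account for nonnormality. They lead to solvers of optimal order for the recirculating flows covered in section 5.

Some questions remain open. We have not analyzed Gauss–Seidel smoothing, the K-cycle used in [18], or matrices with negative column sums. In three dimensions the convergence theorems hold for all viscosities, but we prove linear cost only when the face weights are comparable, as at bounded mesh Péclet number. The constants in section 5 have not been optimized, and we report no numerical experiments.

## Appendix A

**Lemma A.1.** *For every integer $m\ge1$ there is a constant $c_m$ with the following property. Let a square be divided into $Z\times Z$ equal closed subsquares, and let $g$ be a real polynomial in two variables of degree at most $m$. Then at most $c_mZ$ subsquares $U$ satisfy $\operatorname{osc}_Ug>\frac14\max_U|g|$.*

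*Proof.* Choose coordinates in which the subsquares are axis-parallel and have side 1. For $k=1,2$, let $\Theta_k$ be the part of the large square where $|\partial_kg|>|g|/16$.

Let $U$ satisfy the stated inequality, and normalize $g$ so that $\max_U|g|=1$. This does not change $\Theta_k$. For some $k$, we have $|\partial_kg|>1/8$ at a point of $U$. By equivalence of norms on polynomials of degree at most $m$, the second derivatives of $g$ on $U$ are bounded by a constant depending only on $m$. Hence $|\partial_kg|>1/16$ on a subset of $U$ of area at least $c'_m>0$. This subset lies in $\Theta_k$.

Now restrict $g$ to a line in direction $k$. If the restriction is constant, the line misses $\Theta_k$. Otherwise its logarithmic derivative is $\sum_j(\tau-\tau_j)^{-1}$, where the $\tau_j$ are its at most $m$ complex roots. Every point of $\Theta_k$ on the line is therefore within distance $16m$ of a root. So the line meets $\Theta_k$ in a set of length at most $32m^2$.

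It follows that $\Theta_1\cup\Theta_2$ has area at most $64m^2Z$. The lemma holds with $c_m=64m^2/c'_m$. ∎
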